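# Intra-Option Learning about Non-Markov Options, and the Price of Not Storing a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Intra-option methods learn about an option from experience generated while doing something else. They were developed for Markov options. We extend them to history-dependent options in finite Markov decision processes and show what the extension costs.

First, we give a method that stores no model of the environment and converges to the optimal discounted values of any finite set of terminating options, provided every action is taken in every state infinitely often. We then measure experience in *sweeps*, periods in which every state–action pair occurs. Suppose an option lasts at most $H$ steps and uses its most frequent state–action pair at most $C$ times in expectation. A model-based learner predicts a bounded outcome of the option to within $\epsilon$ from $O(C/\epsilon^2)$ sweeps. A learner that keeps only $H/C+2$ suspended executions does so from $\tilde O(C/\epsilon^2+H)$ sweeps.

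Our main result is that the extra term is unavoidable when memory is small. Take three actions, a number of states $S$ that is a large power of two, and $S\log_2^{17}H\le C\le H\le SC$. There is an option with $O(\log^2H)$ bits of internal memory for which every learner with $M$ bits, $\log_2 S\le M\le S^2$, needs $\tilde\Omega(\min\{H,CS^2/M\})$ sweeps of uniformly random behavior. In this off-policy problem, near-linear memory can therefore cost a factor of nearly $S$ in experience, and closing the gap takes nearly the memory of a full model.

## 1 Introduction

An agent can contemplate far more courses of action than it has time to try. Options describe such courses of action, and intra-option methods learn about many of them from one stream of experience (Sutton, Precup, and Singh, 1998, 1999). Later work has added average-reward versions, finite-time analyses, and fitted versions (e.g., Wan, Naik, and Sutton, 2021; Saha et al., 2026; Deng and Hanna, 2026). The original convergence theorem covers deterministic Markov options, and its authors named non-Markov options as the next step. An option that counts, times out, remembers an observation, or calls another option is generally not Markov.

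Each of the familiar remedies gives something up. Adding an option's $m$ bits of memory to the state multiplies the value table by $2^m$ (cf. Parr and Russell, 1998; Toro Icarte et al., 2018). Importance sampling needs the behavior's probabilities, and its variance can grow exponentially with duration (cf. Precup, Sutton, and Singh, 2000). Assembling executions from stored transitions avoids both problems, but it amounts to storing a model of the environment (Fonteneau et al., 2010; Mandel et al., 2016).

This leads to an old question: does a learner lose anything by not storing a model? Strehl et al. (2006) call a learner *model-free* if its memory is asymptotically smaller than a transition table. The evidence from tabular Markov control is that little is lost (Kearns and Singh, 1999; Jin et al., 2018; Wainwright, 2019). Separations have been proved for particular algorithms (Tu and Recht, 2019), and for learners with restricted access to states or to the target policy (Sun et al., 2019; Zhang and Jiang, 2025).

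In this paper we answer the question for off-policy learning about non-Markov options. A model is not needed for convergence, but it can be needed for speed. For options that are long compared with the number of states, we determine the worst-case experience required both with unlimited memory and with near-linear memory, up to logarithms. The two can differ by a factor of nearly $S$. The lower bound applies to every algorithm with the given memory, whatever its computing power. We know of no earlier polynomial separation of this kind between memory the size of a value table and memory the size of a model in tabular reinforcement learning.

Sections 2 and 3 define learners and options, and Section 4 reviews what can be done with a model. Sections 5 and 6 give the new methods for values and for option models. Sections 7 and 8 contain the main result, the lower bound.

## 2 Reinforcement Learning with Limited Memory

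An environment is a finite Markov decision process with $S$ states and $A$ actions. Taking action $a$ in state $s$ produces an *outcome* $(r,s')$ with unknown distribution $P(\cdot\mid s,a)$. Rewards lie in a fixed finite subset of $[0,1]$ that includes 0 and 1.

The learner watches a stream of transitions $(s_t,a_t,r_{t+1},s_{t+1})$. The actions come from a *behavior*, which may depend on anything in the past and need not be known. We require only that each outcome have distribution $P(\cdot\mid s_t,a_t)$ given the past.

We divide the stream into *sweeps*. The first sweep ends as soon as every state–action pair has occurred, the second as soon as every pair has occurred again, and so on. Sweeps play the role of the parallel samples of Kearns and Singh (1999).

An *$M$-bit learner* is in one of at most $2^M$ memory states between steps. Its next memory state depends on the current one and on the new transition. The update may be randomized, time-dependent, and arbitrarily expensive. The learner answers by entering a final memory state labeled with an estimate. The descriptions of the options are built into the learner and cost no memory.

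The symbols $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide powers of logarithms of the problem parameters.

## 3 Non-Markov Options

An option $o=\langle\mathcal I,\pi,\beta\rangle$ can be started in the states of $\mathcal I$. Its action probabilities $\pi$ and termination probability $\beta$ may depend on the whole history since it was started. These are the semi-Markov options of Sutton et al. (1999). We assume that every option takes at least one step and terminates with probability one.

An execution of $o$ from $s$ has a length $k$, a discounted reward $G=r_1+\gamma r_2+\dots+\gamma^{k-1}r_k$, and a terminal state $s'$. The option's *multi-time model* is
$$r^o_s=\mathbb E[G],\qquad p^o_{sx}=\mathbb E[\gamma^k\mathbf 1\{s'=x\}].$$
Let $\mathcal O$ be a finite set of options, at least one of which is available in each state. For $\gamma<1$, the optimal values satisfy
$$Q^*_{\mathcal O}(s,o)=\mathbb E[G+\gamma^kV^*_{\mathcal O}(s')],\qquad V^*_{\mathcal O}(s)=\max_oQ^*_{\mathcal O}(s,o),\tag{1}$$
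where maxima are over available options.

A *question* consists of a start state, an option, and a payoff in $[0,1]$ computed from the execution, possibly with randomization. Its answer $J$ is the expected payoff. Examples are $(1-\gamma)r^o_s$ and $\sum_xp^o_{sx}v(x)$ for a given $v$ with values in $[0,1]$. Three integers describe a question in a given environment.

- It has *duration at most $H$* if $k\le H$ with probability one.
- It has *load at most $C$* if $\mathbb E[\max_{x,a}N(x,a)]\le C$, where $N(x,a)$ counts the uses of the pair $(x,a)$ in one execution.
- It has *memory $m$* if its actions, termination, and payoff can be produced by a randomized machine that holds $m$ bits between steps.

We may take $1\le C\le H$. The load is much smaller than the duration when the option spreads its work over many states.

A learner *$(\epsilon,\delta)$-learns a question within $n$ sweeps* if the following has probability at most $\delta$: $n$ sweeps are completed, and the learner has not by then given an answer within $\epsilon$ of $J$.

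## 4 SMDP and Model-Based Learning Methods

Methods for semi-Markov decision processes (SMDPs) learn from complete executions (Bradtke and Duff, 1995). If the behavior never executes the option, a learner with enough memory can manufacture executions. It records the first outcome of every pair in every sweep, in a table of $O(S^2A)$ counts. It then runs the option against the table, drawing outcomes without replacement. This is essentially the queue-based evaluator of Mandel et al. (2016). The following elementary bounds are our benchmark.

**Proposition 1 (Learning with a model).** *For every behavior, a learner that stores counts can $(\epsilon,\delta)$-learn any question of load at most $C$ within $O(C\epsilon^{-2}\log(2/\delta))$ sweeps. For $A\ge2$, $\epsilon\le1/24$, and $\delta=0.1$, every learner needs $\Omega(C/\epsilon^2)$ sweeps in the worst case, even for a question with duration at most $C$ and memory $O(\log 2C)$.*

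**Proof:** The recorded outcomes can be regarded as drawn independently in advance. By exchangeability, drawing from the counts without replacement is the same as reading these lists in order. The executions are therefore exact and independent until a list runs out.

Let $n=\lceil2/\epsilon^2\rceil$, record $8nC$ sweeps, and run $n$ executions. The demand on any list is at most the sum over executions of $\max_{x,a}N(x,a)$. By Markov's inequality, some list runs out with probability at most $1/8$. By Chebyshev's inequality, the mean of $n$ exact payoffs errs by more than $\epsilon$ with probability at most $1/8$. Now take the median of $O(\log(2/\delta))$ repetitions.

For the lower bound, let one action move around a cycle of all the states, and let the others be self-loops. The behavior takes each pair exactly once per sweep. One self-loop gives reward 1 with probability $p$, and all other rewards are 0. The option repeats this loop until it is rewarded or has taken $C$ steps. Its payoff is its total reward, so $J=1-(1-p)^C$.

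Compare $p=1/(2C)$ with $p=(1+12\epsilon)/(2C)$. Between these values $dJ/dp\ge C/e$, so the answers differ by more than $2\epsilon$. The Kullback–Leibler divergence is at most $144\epsilon^2/C$ per sweep. Pinsker's inequality gives the claim. ⋄

## 5 Intra-Option Value Learning

The learner above stores transitions until an execution needs them. We can instead store an execution until the transition that it needs arrives. Random walks are simulated on graph streams in this way (see Das Sarma, Gollapudi, and Panigrahy, 2011).

A *shadow* is a suspended execution of an option. It holds the option's internal memory and a *pending pair* $(x,a)$, consisting of its current state and the action it has chosen there. When the behavior takes $a$ in $x$, the shadow can be given the outcome. It then either terminates or chooses its next action and waits again.

**Lemma 1 (Shadows are exact).** *Consider a sequence of shadows of $o$, all started in $s$. Suppose that each real transition is given to at most one of them, selected before its outcome is seen. Then the whole process can be realized together with independent executions $e_1,e_2,\dots$ of $o$ from $s$, in such a way that the history of shadow $j$ is always a prefix of $e_j$.*

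**Proof:** Draw $e_1,e_2,\dots$ in advance, including their internal random choices, and keep them hidden. Whenever shadow $j$ makes a choice, read it from $e_j$. Whenever a real transition is assigned to shadow $j$, read its outcome from $e_j$. Draw all other randomness afresh.

Which item is revealed next depends only on what has been revealed already. By induction, given everything revealed so far, the hidden remainders are independent, and each has its conditional distribution given its own prefix. In particular, an outcome revealed at $(x,a)$ has conditional distribution $P(\cdot\mid x,a)$. The process therefore has the correct law. ⋄

The method we call *shadow Q-learning* keeps one shadow for each option $o$ and each state $s$ in which $o$ is available. Each shadow also accumulates its own $G$ and $\gamma^k$. Every real transition is given to all the shadows pending on it. When the shadow for $(s,o)$ terminates for the $n$th time, in state $s'$, the method updates
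$$Q(s,o)\leftarrow Q(s,o)+\alpha_n\Big[G+\gamma^k\max_{o'}Q(s',o')-Q(s,o)\Big]\tag{2}$$
and restarts that shadow in $s$. Simultaneous updates may be made in any order. For primitive actions this is ordinary Q-learning.

**Theorem 1 (Convergence of shadow Q-learning).** *Let $\mathcal O$ be a finite set of options as in Section 3, possibly stochastic and non-Markov, and let $\gamma<1$. Let the initial values lie in $[0,1/(1-\gamma)]$. Let $\alpha_n\in(0,1]$ be a fixed sequence with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. If every action is taken in every state infinitely often with probability one, then $Q\to Q^*_{\mathcal O}$ with probability one.*

**Proof:** Fix $(s,o)$. Its successive shadows never share a transition, so Lemma 1 applies to them. Every pending pair eventually occurs, so infinitely many of them terminate. By (1), the quantities
$$Y_n=G_n+\gamma^{k_n}V^*_{\mathcal O}(s'_n)-Q^*_{\mathcal O}(s,o)$$
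are independent, identically distributed, and bounded, with mean zero. For such noise and our step sizes, the recursion $\xi\leftarrow(1-\alpha_n)\xi+\alpha_nY_n$, started at zero, tends to zero with probability one (Bertsekas and Tsitsiklis, 1996, Chapter 4). This holds for all of the finitely many $(s,o)$ together. The rest of the argument is deterministic.

The difference $d=Q(s,o)-Q^*_{\mathcal O}(s,o)-\xi$ is updated by
$$d\leftarrow(1-\alpha_n)d+\alpha_n\gamma^{k_n}\Big[\max_{o'}Q(s'_n,o')-V^*_{\mathcal O}(s'_n)\Big].$$
The values stay in $[0,1/(1-\gamma)]$, so $u=\limsup\|Q-Q^*_{\mathcal O}\|_\infty$ is finite. Since $k_n\ge1$ and $\sum\alpha_n=\infty$, we have $\limsup|d|\le\gamma u$ for every $(s,o)$. Hence $u\le\gamma u$, and $u=0$. ⋄

The condition on the behavior is the one used by Sutton et al. (1998) for deterministic Markov options. No behavior probabilities are needed.

## 6 Intra-Option Model Learning

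By Lemma 1, averaging $G$ and $\gamma^k\mathbf 1\{s'=x\}$ over completed shadows learns the multi-time model. A single shadow is slow, however, because it may advance only one step per sweep. Several shadows of one question can advance together, but they compete for transitions. We keep them apart by random delays, an idea from packet routing (Leighton, Maggs, and Rao, 1994).

Given $C$, $H$, $\epsilon$, and $\delta$, set
$$n=\Big\lceil\frac{\ln(4/\delta)}{2\epsilon^2}\Big\rceil,\qquad \ell=\Big\lceil\log_2\frac{2SA(nC+H)}{\delta}\Big\rceil .$$
Group the sweeps into *frames* of $\ell$ sweeps each. For $j=1,\dots,n$, launch shadow $j$ at the start of a frame $u_j$ chosen independently and uniformly from $\{(j-1)C+1,\dots,jC\}$.

Give each real transition to one shadow that is pending on it and has not yet moved in this frame, if there is one. If a live shadow fails to move in some frame, give up. When a shadow terminates, record a random bit whose mean is its payoff. The answer is the mean of the $n$ bits. We call this the *staggered method*.

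**Theorem 2 (Learning without a model).** *For every behavior, the staggered method $(\epsilon,\delta)$-learns any question of duration at most $H$ and load at most $C$ within*
$$\ell(nC+H)=\tilde O(C/\epsilon^2+H)$$
*sweeps. If the question has memory $m$, the method stores at most $\min\{n,H/C+2\}$ shadows of $m+O(\log 2SA)$ bits each, and $SA+O(\log(\ell(nC+H)))$ further bits.*

**Proof:** Draw the executions $e_j$ of Lemma 1, their recorded bits, and the launch times in advance. In the intended schedule, step $i$ of $e_j$ is made in frame $u_j+i-1$.

Fix a frame $f$ and a pair $(x,a)$. The number of shadows intended to use $(x,a)$ in frame $f$ is a sum of independent indicators. Its mean is
$$\frac1C\sum_{u=1}^{nC}\Pr\{\text{an execution has a step } f-u+1\text{, and it uses }(x,a)\}\le\frac{\mathbb E[N(x,a)]}C\le1 .$$
It therefore exceeds $\ell$ with probability at most $1/(\ell+1)!\le2^{-\ell}$. With probability at least $1-\delta/2$, this happens for no pair in any of the first $nC+H$ frames.

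Every frame contains at least $\ell$ occurrences of every pair. By induction over frames, the intended schedule is then followed, and all the shadows finish in time. By Hoeffding's inequality, the mean of the $n$ bits errs by more than $\epsilon$ with probability at most $\delta/2$.

Until the method gives up, every live shadow was launched within the last $H$ frames, so there are at most $H/C+2$ of them. Recognizing the end of a sweep takes $SA$ bits. The remaining memory consists of counters. ⋄

Different questions can share transitions freely. To learn $K$ questions at once, run $K$ copies on the same stream with $\delta/K$ in place of $\delta$. The experience needed grows only polylogarithmically in $K$.

## 7 An Option That Is Hard to Learn About

The bound of Theorem 2 exceeds that of Proposition 1 by about $H$ sweeps. This is the time that one shadow may spend waiting. One might expect a cleverer method to avoid the wait, perhaps with bootstrapping, eligibility traces, or a small replay buffer. Our main theorem rules this out.

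**Theorem 3 (The price of not storing a model).** *There is an absolute constant $S_0$ for which the following holds. Let $S\ge S_0$ be a power of two, and let $C$ and $H$ be integers with*
$$S\lambda^{17}\le C\le H\le SC,\qquad\lambda=\log_2H .$$
*There are a question with memory $O(\lambda^2)$ and a family of environments with $S$ states and three actions, in each of which the question has duration at most $H$ and load at most $C$, with this property.*

*Let actions be chosen uniformly at random, and let $\log_2S\le M\le S^2$. Suppose that, in every environment of the family, an $M$-bit learner answers to within $1/4$ by step $n$ with probability at least $0.8$. Then*
$$n\ \ge\ \frac{S}{\lambda^{17}}\,\min\Big\{H,\ \frac{CS^2}{M}\Big\}.\tag{3}$$

The idea is to hide a table in the transition probabilities. The option follows a chain of pointers through the table, and needs to remember only its current place. A learner watching random behavior sees evidence about the whole table, but does not know which part will matter later.

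In this section we construct the environments and the option. All estimates assume that $S_0$ is large enough. Write $S=2^b$ and set
$$B=2b^2,\qquad T=\lfloor H/C\rfloor,\qquad L=\Big\lfloor\frac{C}{100b^4}\Big\rfloor,\qquad\sigma=\sqrt{2bS/L}.$$
Then $b\le\lambda$, $1\le T\le S$, and $\sigma\le1/2$.

**The environments.** States are strings of $b$ bits, and all rewards are zero. Actions 0 and 1 delete the first bit of the state and append the action. The third action, *probe*, depends on a table of bits $\theta(s,j)$. The table has one row for each state $s$ and one column for each $j\in\{0,1\}^{b-1}$. Probing in $s$ selects $j$ uniformly and leads to the state $(j,y)$, where $y=\theta(s,j)$ with probability $(1+\sigma)/2$. We call $y$ a *noisy copy* of the entry $(s,j)$. The stream and the question both start in the all-zero state.

In each row, set aside disjoint blocks of $B$ entries, called *cells*. The number of cells per row is the largest power of two that fits. The total number $N$ of cells is then a power of two with
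$$S^2/(4B)\le N\le S^2 .$$
Write $\theta_c\in\{0,1\}^B$ for the content of cell $c$.

**The chain.** A *pointer* is a string of $B$ bits. Cut it into $b$ pieces of $2b$ bits each, and read the first $\log_2N$ bits of each piece as the address of a cell. A uniform pointer thus gives $b$ independent uniform addresses.

Fix any pointer $p_1$. For $t<T$, let $D_t$ be the set of cells addressed by $p_t$, and define the next pointer by bitwise exclusive or:
$$p_{t+1}=\bigoplus_{c\in D_t}\theta_c .\tag{4}$$
Let $D_T$ contain only the first cell addressed by $p_T$. Let $\chi(\theta)$ be the first bit of that cell.

A cell of $D_t$ is *fresh* if it is not in $D_1\cup\dots\cup D_{t-1}$. Suppose $\theta$ is uniform, and reveal the contents of $D_1,\dots,D_{t-1}$ in turn. This determines $D_t$ and leaves all unrevealed cells independent and uniform. We use this fact repeatedly.

**The option.** A *trip* to row $s$ consists of the $b$ actions that spell $s$, followed by a probe. To read the entry $(s,j)$, the option makes $L$ trips to row $s$. It takes a majority vote among the noisy copies of $(s,j)$ that it receives, breaking ties arbitrarily.

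Reading entries one at a time, the option computes $p_2,\dots,p_T$ and then $\chi(\theta)$. It takes the resulting bit as its last action and terminates. The payoff is the last bit of the terminal state. The option stores two pointers and a fixed number of counters, which is $O(\lambda^2)$ bits.

**Lemma 2 (Duration, load, and answer).** *For at least 99% of tables $\theta$, the question has duration at most $H$, load at most $C$, and $|J-\chi(\theta)|\le1/S$.*

**Proof:** The option reads at most $TbB=2Tb^3$ entries. Its duration is therefore at most $2Tb^3L(b+1)+1\le TC\le H$.

Each trip to row $s$ gives a noisy copy of $(s,j)$ with probability $2/S$. By Chernoff's bound, a vote is wrong or tied with probability at most
$$\Big(1-\tfrac2S+\tfrac2S\sqrt{1-\sigma^2}\Big)^L\le e^{-L\sigma^2/S}=e^{-2b}.$$
So some entry is misread with probability at most $2Sb^3e^{-2b}\le1/S$. This proves the claim about $J$.

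For the load, call $\theta$ *balanced* if every row contains at most $7b$ of the addresses in $p_1,\dots,p_T$, counted with multiplicity. If $D_t$ has a fresh cell, then $p_{t+1}$ is uniform given $p_1,\dots,p_t$. We can therefore couple $p_2,\dots,p_T$ with independent uniform pointers. The coupling fails with probability at most $T(Tb/N)^b\le1/S$. For independent pointers, the number of addresses in a given row is binomial with mean at most $b$, so it exceeds $6b$ with probability at most $2^{-6b}$. Allowing $b$ more addresses for $p_1$, at least 99% of tables are balanced.

Fix a balanced table, and consider the ideal execution that follows the true chain regardless of its votes. It makes at most $\Lambda=7bBL=14b^3L$ trips to any one row. Its sequence of rows is fixed, so its probe outcomes are independent.

After $i$ actions of a trip, $0\le i\le b$, the state consists of the last $b-i$ bits of the trip's starting state followed by the first $i$ bits of its target row. Fix $i$ and a state $z$, and leave out the first trip. At most $2^{b-i}\Lambda$ trips have a target compatible with $z$. Each of them is at $z$ after $i$ actions with probability at most $2\cdot2^{i-b}$, independently of the others. Their number $Y_z$ therefore satisfies $\mathbb E[e^{Y_z}]\le e^{2(e-1)\Lambda}$, and
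$$\mathbb E[\max_zY_z]\le\ln S+2(e-1)\Lambda\le4\Lambda-1 .$$
Restoring the first trip, summing over $i$, and adding the last action, the ideal load is at most $4\Lambda(b+1)+1$.

The true execution differs from the ideal one with probability at most $1/S$. By the duration bound and $T\le S$, this adds at most $2b^3L(b+1)+1$. The total is at most $100b^4L\le C$. ⋄

The family in Theorem 3 consists of the tables satisfying Lemma 2. We also need two facts about random behavior.

**Lemma 3 (Random behavior).** *For every table, under uniformly random actions and from any state:*

*(a) a sweep has expected length $O(Sb^2)$;*

*(b) for each integer $\nu\ge1$, the probability that a given entry is copied more than $\nu$ times in $S^2/4$ steps is at most $2^{-\nu}$.*

**Proof:** After $b$ or more steps, every state has probability between $1/(2S)$ and $2/S$. To see this, condition on which steps are probes. If none of the last $b$ steps is a probe, the state is uniform. Otherwise the bounds hold just after the last probe. They are preserved by a random shift, which is doubly stochastic.

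Each pair therefore occurs in any block of $b+1$ steps with conditional probability at least $1/(6S)$. A sweep is unfinished after $t$ blocks with probability at most $3Se^{-t/(6S)}$, which gives (a).

The expected number of copies of a given entry in $S^2/4$ steps is at most
$$\frac13\cdot\frac2S\Big(b+\frac2S\cdot\frac{S^2}4\Big)\le\frac12 .$$
So, from any state, a further copy appears within that time with probability at most $1/2$. The strong Markov property gives (b). ⋄

## 8 Limits of Model-Free Learning

We now prove Theorem 3. Pointer chasing is a classical source of lower bounds (Nisan and Wigderson, 1993), and there are memory lower bounds for simulating random walks from a few passes over a graph (Chen et al., 2021). In such arguments an adversary divides or orders the input. Here every part of the table is sampled again and again in random order.

Memory–sample trade-offs for random examples are also known (Raz, 2016). The closest to ours are those of Raz and Zhan (2020) and Dinur (2024), whose general bounds are governed by the number of bits to which the answer is sensitive. Our answer is sensitive to only $\tilde O(S)$ entries, and all of these would fit in memory. The difficulty lies in not knowing which they are.

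We charge the learner's memory to individual cells, as in distributed estimation (Shamir, 2014; Braverman et al., 2016), and follow these charges along the chain. The exclusive or of several random locations in (4) comes from bounded-storage cryptography (Maurer, 1992).

**Rounds.** Set
$$\nu=\lceil4\lambda\rceil,\qquad\eta=2\sigma\nu B,\qquad\Delta=\Big\lfloor\frac1{128\eta^2\nu B}\Big\rfloor,\qquad\Theta=\Delta\nu B,$$
$$q=\frac1{20000\,b^2},\qquad R=\Big\lfloor\Delta\min\Big\{T,\frac{qS^2}{32M}\Big\}\Big\rfloor .$$
We have $\sigma^{-2}=\Omega(C/(S\lambda^5))$ and $(\nu B)^3=O(\lambda^9)$. Hence $\Delta=\Omega(C/(S\lambda^{14}))=\Omega(\lambda^3)$. It follows that $\eta\le1/2$, that $1\le R\le H$, and that
$$8\eta^2\Theta\le\frac1{16},\qquad \frac{RS^2}4\ge\frac S{\lambda^{17}}\min\Big\{H,\frac{CS^2}M\Big\}.\tag{5}$$
For the second inequality, the left side is at least a constant times $\lambda$ times the right side. It remains to show that $RS^2/4$ steps are not enough.

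Divide these steps into $R$ *rounds* of $S^2/4$ steps. At the start of round $i$, draw $\nu$ independent noisy copies of every entry, and let the environment use them in order. If it needs more, give it zeros. By Lemma 3(b), this modified process can be coupled to agree with the true one, except with probability at most $RS^22^{-\nu}\le1/H\le0.01$. From now on we work with the modified process.

Let $X^i_c\in\{0,1\}^{\nu B}$ be the copies drawn for cell $c$ in round $i$. Let $W_i$ consist of the learner's memory and the environment's state at the end of round $i$. We will use only three properties.

1. Given $\theta$, the copies are independent across entries and independent of earlier rounds.
2. Given $W_{i-1}$ and all the copies of round $i$, the distribution of $W_i$ depends neither on $\theta$ nor on the earlier past.
3. $W_i$ takes at most $2^{M+b}$ values, so its entropy is at most $2M$.

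**Attention.** Fix a table $\theta$, and write $\Pr_\theta$ for the law of the process. Let $I_i(c)$ be the mutual information, in nats, between $X^i_c$ and $W_i$, given the realized value of $W_{i-1}$. This is a function of $\theta$ and $W_{i-1}$. We call
$$U_i(c)=I_1(c)+\dots+I_i(c)$$
the *attention* paid to cell $c$ in the first $i$ rounds.

Let $\Pr_{\theta\setminus c}$ be the law obtained when the copies for cell $c$ are replaced by fair coins. This law does not depend on $\theta_c$.

**Lemma 4 (Attention).** *Fix a table $\theta$ and a cell $c$.*

*(a) $I_i(c)\le\nu B$.*

*(b) There are numbers $\bar I_i(c')\ge0$, for $c'\ne c$, determined by $W_{i-1}$ and the entries outside $c$, such that*
$$I_i(c')\le2\bar I_i(c'),\qquad\sum_{c'\ne c}\bar I_i(c')\le2M .$$

*(c) For every event $E$ determined by $W_0,\dots,W_i$,*
$$\Pr\nolimits_\theta\{E\text{ and }U_i(c)\le2\Theta\}\le\sqrt{e^{1/16}\Pr\nolimits_{\theta\setminus c}\{E\}} .$$

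**Proof:** Part (a) holds because $X^i_c$ has $\nu B$ bits.

For (b) and (c), let $\mu$ be the distribution of $X^i_c$ under $\theta$, and let $f(x)=2^{-\nu B}/\mu(x)$. Both $f$ and $1/f$ lie between $(1-\sigma)^{\nu B}$ and $(1-\sigma)^{-\nu B}$, and hence in $[1-\eta,1+\eta]$. All distributions within round $i$ are conditional on the realized $W_{i-1}$.

For (b), independence of the cells gives
$$I_i(c')\le I(X^i_{c'};W_i\mid X^i_c)=\sum_x\mu(x)\,I(X^i_{c'};W_i\mid X^i_c=x).$$
The informations on the right do not depend on $\theta_c$. Define $\bar I_i(c')$ to be their uniform average over $x$. The first inequality follows from $\mu(x)\le2\cdot2^{-\nu B}$. Given $X^i_c=x$, the other cells are still independent, so their informations with $W_i$ sum to at most the entropy of $W_i$. This gives the second inequality.

For (c), let
$$\rho_i=\frac{\Pr_{\theta\setminus c}(W_i\mid W_{i-1})}{\Pr_\theta(W_i\mid W_{i-1})}=\mathbb E_\theta[f(X^i_c)\mid W_{i-1},W_i].$$
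Then $\rho_i\ge1/2$ and $\mathbb E_\theta[\rho_i\mid W_{i-1}]=1$. If $\mu'$ is the posterior distribution of $X^i_c$ given $W_i$, then
$$|\rho_i-1|=\Big|\sum_x(\mu'(x)-\mu(x))(f(x)-1)\Big|\le\eta\|\mu'-\mu\|_1 .$$
Pinsker's inequality now gives $\mathbb E_\theta[(\rho_i-1)^2\mid W_{i-1}]\le2\eta^2I_i(c)$. Using $1/\rho=2-\rho+(\rho-1)^2/\rho$, we get
$$\mathbb E_\theta[1/\rho_i\mid W_{i-1}]\le1+4\eta^2I_i(c).$$

Let $Z_i=\prod_{j\le i}\rho_j^{-1}$, the likelihood ratio of $W_0,\dots,W_i$ under the two laws. We have shown that $Z_ie^{-4\eta^2U_i(c)}$ is a supermartingale under $\Pr_\theta$. For $F=\{U_i(c)\le2\Theta\}$, (5) then gives $\mathbb E_\theta[Z_i\mathbf 1_F]\le e^{1/16}$. By the Cauchy–Schwarz inequality,
$$\Pr\nolimits_\theta\{E\cap F\}=\mathbb E_{\theta\setminus c}[Z_i\mathbf 1_E\mathbf 1_F]\le\sqrt{\Pr\nolimits_{\theta\setminus c}\{E\}\;\mathbb E_\theta[Z_i\mathbf 1_F]},$$
which proves (c). ⋄

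Part (a) says that attention to a cell builds up slowly. Part (b) says that few cells can receive much of it. Part (c) says that the content of a neglected cell cannot make an unlikely event likely. Together they show that the chain stays ahead of the learner.

**Proof of Theorem 3:** Draw $\theta$ uniformly from all tables. Put $\tau_t=\min\{t\Delta,R\}$, so that $\tau_T=R$. Define the event
$$F_t=\{D_t\text{ contains a fresh cell }c\text{ with }U_{\tau_t}(c)\le2\Theta\}.$$
By Lemma 4(a), $F_1$ always holds. We claim that
$$\Pr\{F_t\text{ and not }F_{t+1}\}\le\begin{cases}b\sqrt{2q^b}&\text{if }t+1<T,\\ b\sqrt{2q}&\text{if }t+1=T.\end{cases}\tag{6}$$

Condition on the contents of $D_1,\dots,D_{t-1}$, which determine $D_t$. Fix one of the at most $b$ fresh cells $c\in D_t$, and condition also on all entries outside $c$. The content $v=\theta_c$ is still uniform. The sets $D_1,\dots,D_t$ do not depend on $v$. By (4), $p_{t+1}$ is a bijective function of $v$.

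Using the numbers of Lemma 4(b), define
$$\mathcal H=D_1\cup\dots\cup D_t\cup\Big\{c'\ne c:\ \sum_{i\le\tau_t}\bar I_i(c')>\Theta/2\Big\}.$$
This set is a function of $W_0,\dots,W_{\tau_t}$, and *the function does not depend on $v$*. Its size always satisfies
$$|\mathcal H|\le Tb+\frac{4MR}\Theta\le Sb+\frac{qS^2}{8B}\le qN .$$

Suppose that $F_{t+1}$ fails, and let $c'\in D_{t+1}$ be fresh. Then $U_{\tau_{t+1}}(c')>2\Theta$. By Lemma 4(a), attention grows by at most $\Delta\nu B=\Theta$ between rounds $\tau_t$ and $\tau_{t+1}$. So $U_{\tau_t}(c')>\Theta$, and Lemma 4(b) puts $c'$ in $\mathcal H$. The cells of $D_{t+1}$ that are not fresh lie in $\mathcal H$ by definition. Thus the failure of $F_{t+1}$ implies the event
$$E_v=\{D_{t+1}\subseteq\mathcal H\}.$$

For any fixed sequence $W_0,\dots,W_{\tau_t}$, the fraction of values $v$ for which $E_v$ holds is at most $q^b$ when $t+1<T$. The law $\Pr_{\theta\setminus c}$ does not depend on $v$, so the average over $v$ of $\Pr_{\theta\setminus c}\{E_v\}$ is also at most $q^b$. By Lemma 4(c) and the concavity of the square root,
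$$\Pr\{U_{\tau_t}(c)\le2\Theta\text{ and }F_{t+1}\text{ fails}\}\le\sqrt{2q^b}.$$
When $t+1=T$ there is only one address, and $q$ replaces $q^b$. Summing over the fresh cells $c$ proves (6).

Summing (6) over $t$, we find that $F_T$ fails with probability at most
$$Sb\sqrt{2q^b}+b\sqrt{2q}\le0.02 .$$

Let the learner's *guess* be 1 if it has answered with an estimate above $1/2$ by the end of round $R$, and 0 otherwise. The guess is a function of $W_R$. Condition on the contents of $D_1,\dots,D_{T-1}$, and write $D_T=\{c\}$. If $c$ is not fresh, then $F_T$ fails. If $c$ is fresh, condition on all entries outside $c$. Under $\Pr_{\theta\setminus c}$, the guess equals the first bit of the uniform content $\theta_c$ with probability $1/2$. Lemma 4(c) and concavity give
$$\Pr\{F_T\text{ and guess}=\chi(\theta)\}\le\sqrt{e^{1/16}/2}<0.73 .$$

The guess is therefore correct with probability less than $0.75$ in the modified process, and less than $0.76$ in the true one.

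On the other hand, suppose that the learner meets the requirement of the theorem with $n\le RS^2/4$. By Lemma 2, its guess is correct with probability at least $0.99\times0.8>0.79$. This is a contradiction, and (3) follows from (5). ⋄

Discounting does not remove the difficulty. If $\gamma^H\ge0.9$ and the payoff is multiplied by $\gamma^k$, an answer within $1/4$ still determines $\chi(\theta)$. The bound thus applies to the state-prediction part of the multi-time model.

We can now compare the two kinds of learner. Fix the memory bound $O(\lambda^2)$ of Theorem 3, and take $A=3$. Let $n^*(M)$ be the least $n$ such that every question with that memory has an $M$-bit learner that $(\epsilon,0.1)$-learns it within $n$ sweeps. The learner must do so for every behavior, and in every environment in which the duration is at most $H$ and the load at most $C$.

**Corollary 1 (Load and duration).** *Let $S$, $C$, and $H$ be as in Theorem 3, let $\epsilon\le1/24$, and let $M_0=\lceil S\log_2^3(H/\epsilon)\rceil$. Then*
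$$n^*(\infty)=\Theta\Big(\frac C{\epsilon^2}\Big),\qquad n^*(M_0)=\tilde\Theta\Big(\frac C{\epsilon^2}+H\Big).$$
*For $\log_2S\le M\le S^2$, moreover, $n^*(M)=\tilde\Omega(\min\{H,CS^2/M\})$.*

**Proof:** The first equality is Proposition 1.

In the environments of Theorem 3, Lemma 3(a) and Markov's inequality show that $n$ sweeps of random behavior finish within $O(nSb^2)$ steps with probability at least $0.9$. A learner that $(\epsilon,0.1)$-learns within $n$ sweeps has then answered accurately with probability at least $0.8$. So (3) gives the last claim.

Since $H/C\le S$, the staggered method fits in $M_0$ bits, and Theorem 2 gives the upper bound on $n^*(M_0)$. The lower bound follows from Proposition 1 and the last claim when $M_0\le S^2$. Otherwise $H\le SC=\tilde O(C)$, and Proposition 1 is enough. ⋄

For example, take $C=S(3\log_2S)^{17}$, $H=SC$, and constant $\epsilon$. From random behavior, the model-based learner answers the question of Section 7 in $\tilde O(S^2)$ steps. Every learner with $\tilde O(S)$ bits needs $\tilde\Omega(S^3)$ steps. To come within logarithmic factors of the model-based learner takes $\tilde\Omega(S^2)$ bits.

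## 9 Closing

Intra-option learning does not need Markov options in order to converge. Suspended executions learn about history-dependent options from any behavior that keeps trying every action in every state. For the long options of Corollary 1, the worst-case experience needed with a model is set by the load alone. With near-linear memory, the learner must also pay for the duration.

The lower bound has limits. It concerns off-policy learning, since an agent free to execute the option can simply do so. The extra term is additive, so it matters only when $\epsilon^2$ exceeds about $C/H$. The hard option is artificial, and the large logarithmic factors make the separation an asymptotic one. We have not proved a separation for Markov options, or for options whose only memory is a clock. Nor have we shown that the factor $S^2/M$ is tight at intermediate memory sizes.
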